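\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{note}[thm]{Note}

\newcommand{\Sc}[1]{\mathrm{Sc}_{\mathbf{#1}}}
\newcommand{\ScD}{\Sc{D}}
\newcommand{\ScC}{\Sc{C}}
\newcommand{\ScR}{\Sc{R}}
\newcommand{\ScQ}{\Sc{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{BPP}}

\title{Dodgson's Rule with Random Votes\\
A Common Threshold for Absurdity and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dodgson winner is NP-hard to find, and it can change when the electorate is cloned. \citet{MD08} argued that under reasonable assumptions on voters it agrees with the winner of the Dodgson Clone (DC) rule, which has neither defect. We determine how much randomness this takes when the number $m$ of alternatives grows. Let an adversary choose $n$ votes, each of which is then replaced by a uniformly random vote with fixed probability $\alpha\in(0,1)$, and fix a small $\eta>0$. If $n/(m\ln m)\to\infty$, then with probability tending to one cloning changes nothing, and the DC winner can be certified in polynomial time to be the Dodgson winner. If $m^{\eta}\le n=o(m\ln m)$, the adversary can make cloning change the winner with probability tending to one, and no polynomial time algorithm can guarantee to find a winner with probability $0.51$ unless $\collapse$. For $m^{\eta}\le n\le m^{3/2-\eta}$, the worst case probability that cloning changes the winner has order $\min\{1,\sqrt{(m\ln m)/n}\}$. Exact scores need far more noise. For polynomially bounded $n\ge m^{2+\eta}$, they are easy if $1-\alpha\le(2-\eta)/m$, and hard if $1-\alpha\ge(2+\eta)/m$ unless $\collapse$.
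\end{abstract}

\section{Introduction}

Dodgson's rule elects the alternative that can be made a Condorcet winner with the fewest swaps of neighbouring alternatives. It has two well known defects. The winner is NP-hard to determine \citep{BTT89}, and indeed the problem is complete for parallel access to NP \citep{HHR97}. Also, the winner may change when every vote is replaced by several copies of itself \citep{Fi77}, the kind of behaviour that \citet{Yo77} called an absurdity. Allowing swaps in fractions of a vote gives Fishburn's homogeneous variant, the Dodgson Clone (DC) rule, which removes the absurdity and can be computed by linear programming \citep{RSV03}. Fractional electorates have recently been studied more widely by \citet{KMVS26}.

\citet{MD08} put forward two theses: that the absurdity is the source of the hardness, and that DC and the related DR and D\& rules converge to Dodgson's rule under any reasonable assumption on voter behaviour. With $m$ alternatives, he bounded the differences between these scores by $O(m!)$, and deduced convergence under the Impartial Anonymous Culture for fixed $m$. However, for fixed $m$ Dodgson's rule is already computable in polynomial time, and for growing $m$ this guarantee needs more than $m!$ voters. The logarithmic approximations to the score found by \citet{Ca12} apply for all $m$, but do not identify the winner.

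The greedy methods of \citet{HH09} and \citet{MPS08} find the winner with high probability once the number $n$ of voters is large compared with $m^2\ln m$. They rely on the Impartial Culture (IC) assumption, that all votes are independent and uniformly random. A more cautious approach is to let an adversary choose the votes and then add noise \citep{BHR20,Xia20}. In the $\alpha$-IC model of \citet{XZ22}, each of the adversary's votes is replaced by a uniformly random vote with probability $\alpha$. They showed that the greedy method still computes Dodgson scores if $\alpha\ge1-1/m$ and $n=\Omega(m^2\ln^2m)$. They also proved hardness for noise that rarely disturbs the top of a vote, which for $\alpha$-IC requires $\alpha\le m^{-\Omega(1)}$. Neither result covers any fixed $\alpha\in(0,1)$.

We show that for every fixed $\alpha\in(0,1)$ the absurdity and the hardness disappear together, when $n$ passes $m\ln m$. If $n/(m\ln m)\to\infty$ then, whatever the adversary does, with probability tending to one the Dodgson, DC, DR and D\& rules have the same unique winner, no amount of cloning changes it, and linear programming certifies this (Theorem~\ref{thm:easy}). This half of the result holds for a wider class of noise, and depends only on its total amount. For example, adding $r$ uniformly random votes to an arbitrary electorate of any size is enough, provided $r/(m\ln m)\to\infty$.

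Below the threshold both defects return. Fix a small $\eta>0$. If $m^\eta\le n=o(m\ln m)$, the adversary can make cloning change the winner with probability tending to one. Moreover, unless $\collapse$, no polynomial time algorithm finds a winner with probability $0.51$ against every adversary (Theorem~\ref{thm:hard}). The two bounds match up to a constant factor. Throughout the range $m^\eta\le n\le m^{3/2-\eta}$, the worst case probability of absurdity is
\[
\Theta\left(\min\left\{1,\sqrt{\frac{m\ln m}{n}}\right\}\right),
\]
and unless $\collapse$ no polynomial time rule has a worst case error probability of smaller order than that of DC.

We also consider exact scores, the problem posed by \citet{XZ22}. Here the threshold lies in $\alpha$. For polynomially bounded $n\ge m^{2+\eta}$, the greedy method works if $1-\alpha\le(2-\eta)/m$, and unless $\collapse$ no polynomial time algorithm works if $1-\alpha\ge(2+\eta)/m$ (Theorem~\ref{thm:score}). So for such $n$ and fixed $\alpha$, winners are easy while scores are hard. Worst case separations of this kind were found by \citet{FH18}.

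The proofs borrow several ideas. We round linear programmes using the theorem of \citet{Sp85} and the method of \citet{LSV86}. We then show that the leading alternative is ahead by more than the rounding error. That argument is related to the winner gaps of \citet{BV06} and to the privacy analysis of Report Noisy Max \citep{DR14}, but it has to allow for the fact that raising one alternative can lower the Dodgson score of another. For hardness we amplify a gap with Hadamard matrices, as \citet{CNN11} did for discrepancy. We let each set in a covering problem correct an arbitrary pattern on its elements, an idea used for the covering radius of codes by \citet{GMR05}. The main obstacle is that near the threshold the noise in each score is larger than the rounding error that must carry the reduction.

\section{Preliminaries}

A \textbf{profile} $\PP$ consists of $n$ votes, one for each agent, and a \textbf{vote} is a linear order of the $m\ge2$ alternatives. We write $n_{kd}$ for the number of votes that rank $k$ above $d$, and put $\tau=\lfloor n/2\rfloor$ and $x^+=\max(x,0)$.

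A \textbf{lift} of $d$ raises $d$ by some number of places in each vote, and its cost is the total number of places. The \textbf{Dodgson score} $\ScD(d)$ is the least cost of a lift after which each other alternative is above $d$ in at most $\tau$ votes. Thus, like \citet{MD08}, we ask that $d$ defeat or tie every other alternative. To require strict victories, put $\tau=\lceil n/2\rceil-1$; the proofs are unchanged. A \textbf{fractional lift} is a probability distribution over lifts, with costs and counts taken in expectation.

\begin{defn}
For real $s$, let $F_d(s)$ be the least cost of a fractional lift after which each other alternative is above $d$ in at most $n/2-s$ votes. For $s>n/2$ put $F_d(s)=\infty$.
\end{defn}

The \textbf{DC score} is $\ScC(d)=F_d(0)$, the \textbf{DR score} is $\ScR(d)=F_d(n/2-\tau)$, and the \textbf{D\& score} is $\lceil\ScR(d)\rceil$. Let $\PP^k$ contain $k$ copies of each vote, and let $\ScD^k(d)$ be the Dodgson score in $\PP^k$ divided by $k$. All of these scores lie between $\ScC(d)$ and $\ScD(d)$. The \textbf{Dodgson Quick score} is $\ScQ(d)=\sum_{k\ne d}(n_{kd}-\tau)^+$, which is at most $\ScR(d)$. The winners of each rule are the alternatives with the lowest score. We call $\PP$ \textbf{absurd} if, for some $k$, the profiles $\PP$ and $\PP^k$ have different sets of Dodgson winners.

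\begin{defn}
The \textbf{$\alpha$-perturbation} of a \textbf{base profile} replaces each vote, independently with probability $\alpha$, by a uniformly random vote. We call the new votes \textbf{random votes} and the others \textbf{survivors}.
\end{defn}

\begin{note}\label{note:mix}
If $\alpha'>\alpha$, an $\alpha'$-perturbation is the $\alpha$-perturbation of a randomly chosen base profile. So any guarantee that holds for all base profiles at rate $\alpha$ also holds at rate $\alpha'$.
\end{note}

For convergence we need less. Fix a constant $\kappa\ge1$.

\begin{defn}\label{def:noise}
A distribution $\nu$ on votes is \textbf{$d$-free} if the position of $d$ is uniform and independent of the order of the other alternatives, and each other alternative takes each place in that order with probability at most $\kappa/(m-1)$. A distribution $\mu$ has \textbf{noise} $\alpha$ if for each $d$ there is a $d$-free $\nu$ with $\mu\ge\alpha\nu$ pointwise.
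\end{defn}

A fixed vote has noise $0$, and each vote of an $\alpha$-perturbation has noise $\alpha$ with $\kappa=1$. If moving a single alternative changes the probability of a vote by a factor of at most $\kappa/2$, then the distribution has noise $2/\kappa$: take $\nu$ to be $\mu$ with $d$ reinserted at a uniform position. This includes Mallows distributions with any centre and dispersion $1-O(1/m)$.

\section{Rounding Dodgson Linear Programmes}

Each value $F_d(s)$ is the optimum of a linear programme with at most $mn$ variables. Rather than bound the rounding error in swaps, we will bound it by a change in $s$.

\begin{lem}\label{lem:F}
The function $F_d$ is convex and non-decreasing. If $s<s'\le n/4$ then
\[
F_d(s')\le F_d(s)+4m(s'-s),
\]
and if also $F_d(s')>0$ then $F_d(s)<F_d(s')$.
\end{lem}
\begin{proof}
Monotonicity is clear, and convexity follows by mixing fractional lifts. The last claim follows from convexity, as $F_d$ vanishes for $s\le-n/2$. For the inequality, take an optimal fractional lift for $s$, and with probability $(s'-s)/(n/2-s)\le4(s'-s)/n$ raise $d$ to the top of every vote instead, at cost at most $mn$.
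\end{proof}

\citet{Sp85} proved that there is an absolute constant $K$, which we take to be an integer, such that any $N$ or fewer vectors in $[-1,1]^N$ have a signed sum of $\ell_\infty$ norm at most $K\sqrt N$. The next lemma is a standard consequence, by the method of \citet{LSV86}.

\begin{lem}\label{lem:round}
Let $V_1,\dots,V_n\subset\mathbb R^N$ be finite sets of $\ell_\infty$ diameter at most $1$, whose elements have real costs. Given a distribution on each $V_i$, we can choose $v_i\in V_i$ so that the total cost is at most its expectation, and $\sum_iv_i$ is within $K\sqrt N$ of its expectation in every coordinate.
\end{lem}
\begin{proof}
Among distributions with the same expected sum, take a vertex solution of least expected cost. It has at most $n+N$ non-zero probabilities, so at most $2N$ probabilities lie strictly between $0$ and $1$.

Say all probabilities are multiples of $2^{-l}$, where $l\ge1$. In each $V_i$ an even number of them are odd multiples, and we pair these up. There are at most $N$ pairs. Apply Spencer's theorem to the differences of the paired vectors, and move mass $2^{-l}$ within each pair in the direction given by its sign. After reversing all the signs if necessary, this does not increase the expected cost. It moves the expected sum by at most $2^{-l}K\sqrt N$, and leaves all probabilities multiples of $2^{1-l}$. Repeating down to $l=1$ gives the required choice. In general we approximate by dyadic distributions with the same supports and pass to the limit, there being only finitely many choices.
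\end{proof}

Put $\Delta=\lceil K\sqrt m\rceil+1$.

\begin{cor}\label{cor:sandwich}
We have $F_d(0)\le\ScD(d)\le F_d(\Delta)$, and $\ScD^k(d)\to\ScC(d)$ as $k\to\infty$.
\end{cor}
\begin{proof}
Represent each way of raising $d$ in a vote by the indicator vector of the alternatives left above $d$, and apply Lemma~\ref{lem:round}. The same bound for $\PP^k$ gives $\ScD^k(d)\le F_d(\Delta/k)$, which tends to $F_d(0)$.
\end{proof}

\begin{defn}
An alternative $d$ is \textbf{certified} if $F_d(\Delta)<F_c(0)$ for all $c\ne d$.
\end{defn}

A certified alternative is the unique DC, DR and D\& winner, and the unique Dodgson winner of every $\PP^k$. We can test for one by solving $2m$ linear programmes. This gives an algorithm that is self-knowingly correct in the sense of \citet{HH09}: output a DC winner, with ``definitely'' if it is certified and ``maybe'' otherwise.

\section{Coupling Proof of Convergence under Noise}

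Say the votes are independent, vote $i$ has distribution $\mu_i$ with noise $\alpha_i$, and $r=\sum_i\alpha_i\ge2$. Constants in this section depend only on $\kappa$. Put
\[
\beta=\frac1{32\kappa},\quad\gamma=\frac{\beta}{256\kappa},\quad g=\lceil\gamma m\rceil,\quad t=C_1(\sqrt m+\ln r),\quad\sigma=\frac{\beta t}{32},\quad p=\frac{tm}{gr},
\]
where $C_1$ is a large constant, so that $\sigma\ge\Delta$. Note that $g\le m/2$. For the two lemmas below we assume that
\begin{equation}\label{eq:small}
t\sqrt{(\ln r)/r}\le\gamma/2 .
\end{equation}
This implies $m\le r$, $t\le n/4$ and $p\sqrt r\le1$.

Fix an alternative $d$, and $d$-free distributions $\nu_i$ with $\mu_i\ge\alpha_i\nu_i$. Generate $\PP$ by drawing vote $i$ from $\nu_i$ with probability $\alpha_i$, and from the remainder of $\mu_i$ otherwise. If the vote was drawn from $\nu_i$ and has $d$ in the $j$th place from the bottom, for some $j\le g$, then with probability $p$ we \textbf{boost} it by moving $d$ to the $j$th place from the top. Let $\PP'$ be the resulting profile and $F'_c$ its score functions.

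We will show that boosting turns a narrow lead into a certified one, while hardly changing the distribution of the profile. Boosting can also help other alternatives, and so we measure the lead at $s=-2\sigma$ rather than at $s=0$.

\begin{lem}\label{lem:boost}
Outside an event of probability at most $r^{-2}$, if $F_d(-2\sigma)\le F_c(-2\sigma)$ for all $c$, then $d$ is certified in $\PP'$.
\end{lem}
\begin{proof}
Let $T$ be the set of boosted votes, so that $\E|T|=t$. For $k\ne d$, consider the place of $k$ among the alternatives other than $d$. Let $a_k$ count the votes in $T$ where $k$ is among the first $g-1$ or last $g-1$. Let $b_k$ count those where it is among the last $g-1+\lfloor\beta m\rfloor$. Then
\[
\E a_k\le4\kappa\gamma t=\sigma/2,\qquad\E b_k\le2\kappa(\gamma+\beta)t\le t/8 .
\]
By Chernoff's bound, if $C_1$ is large then with probability at least $1-r^{-2}$ we have $3t/4\le|T|\le2t$, and $a_k\le\sigma$ and $b_k\le t/4$ for all $k$. Assume this.

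Take an optimal fractional lift for $F_d(-2\sigma)$, and let $W\le2tm$ be the part of its cost spent in $T$. In at least $t/2$ votes of $T$, the alternative $k$ is above $d$ and passing it costs more than $\beta m$. So the lift leaves $k$ above $d$ in at least $(t/2-W/(\beta m))^+$ votes of $T$. In $\PP'$, use the same lift outside $T$ and do nothing in $T$. This saves $W$, and $k$ is above $d$ in at most $a_k\le\sigma$ votes of $T$. Hence
\[
F'_d\bigl(-3\sigma+(t/2-W/(\beta m))^+\bigr)\le F_d(-2\sigma)-W .
\]
By Lemma~\ref{lem:F} we may spend $W$ to increase the argument by $W/(4m)$; the new argument is at most $t\le n/4$. Since $(t/2-W/(\beta m))^++W/(4m)\ge\beta t/8=4\sigma$, we get
\begin{equation}\label{eq:gain}
F'_d(\Delta)\le F'_d(\sigma)\le F_d(-2\sigma).
\end{equation}

Now let $c\ne d$, and take an optimal fractional lift for $F'_c(0)$. We use it in $\PP$ as follows. Outside $T$ it is unchanged. In a vote of $T$ where $d$ was below $c$, we pass the same alternatives other than $d$. This costs no more and leaves nothing extra above $c$. There are at most $a_c\le\sigma$ other votes in $T$, and in these we do nothing. Thus $F_c(-\sigma)\le F'_c(0)$. With \eqref{eq:gain} and the hypothesis, this gives
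\[
F'_d(\Delta)\le F_c(-2\sigma)\le F_c(-\sigma)\le F'_c(0).
\]
If $F_c(-\sigma)>0$, the middle inequality is strict by Lemma~\ref{lem:F}. Otherwise $F'_d(\Delta)=0$, so $d$ defeats $c$ in $\PP'$ and $F'_c(0)>0$. In both cases $F'_d(\Delta)<F'_c(0)$.
\end{proof}

\begin{lem}\label{lem:measure}
There is $\epsilon=O(t\sqrt{(\ln r)/r})$, not depending on $d$, such that for every set $\mathcal B$ of profiles,
\[
\Pr(\PP'\in\mathcal B)\le e^{\epsilon}\Pr(\PP\in\mathcal B)+r^{-2}.
\]
\end{lem}
\begin{proof}
The votes of $\PP'$ are independent, with distributions $\mu'_i=(1+p\phi_i)\mu_i$. Here $\phi_i$ equals $\alpha_i\nu_i/\mu_i$ on votes with $d$ in the top $g$ places, $-\alpha_i\nu_i/\mu_i$ on votes with $d$ in the bottom $g$ places, and $0$ elsewhere. We have $|\phi_i|\le1$, and under $\mu_i$ it has mean $0$ and second moment at most $\alpha_i$. So under $\mu'_i$ it has mean at most $p\alpha_i$ and second moment at most $2\alpha_i$. By Bernstein's inequality, with probability at least $1-r^{-2}$ the profile $\PP'$ satisfies $\sum_i\phi_i\le pr+C\sqrt{r\ln r}$, for an absolute constant $C$. On such profiles the likelihood ratio $\prod_i(1+p\phi_i)$ is at most $e^\epsilon$, where $\epsilon=p^2r+Cp\sqrt{r\ln r}$. Finally, $p\le t/(\gamma r)$ and $p\sqrt r\le1$.
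\end{proof}

\begin{thm}\label{thm:easy}
Let the votes be independent with noises $\alpha_1,\dots,\alpha_n$, and let $r=\sum_i\alpha_i\ge2$. For all $m\ge2$, the probability that no alternative is certified is at most
\[
C\sqrt{\frac{(m+\ln^2r)\ln r}{r}},
\]
where $C$ depends only on $\kappa$.
\end{thm}
\begin{proof}
If \eqref{eq:small} fails then the bound exceeds $1$ for large $C$. Otherwise the two lemmas give, for each $d$,
\[
\Pr\bigl(F_d(-2\sigma)=\min\nolimits_cF_c(-2\sigma)\bigr)\le e^\epsilon\Pr(d\text{ is certified in }\PP)+2r^{-2}.
\]
Some alternative attains the minimum, and at most one is certified. Summing over $d$, we see that an alternative is certified with probability at least $e^{-\epsilon}(1-2m/r^2)\ge1-\epsilon-2/r$.
\end{proof}

\begin{cor}
If $r/(m\ln m)\to\infty$, then with probability tending to one the profile is not absurd, and the Dodgson, DC, DR and D\& rules have the same unique, certified winner. In particular this holds for $\alpha$-perturbations of arbitrary base profiles whenever $\alpha n/(m\ln m)\to\infty$.
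\end{cor}

\section{Non-convergence of Polynomial Time Rules}

Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$, and let $n=n(m)$ be polynomial time computable with $m^\eta\le n\le m^{3/2-\eta}$. By Note~\ref{note:mix} we may assume $\alpha$ is rational. Throughout, $m$ is large, and implicit constants may depend on $\alpha$ and $\eta$.

We will build an election with two large teams of contenders, $A$ and $B$. Each contender has to cancel the noise in its pairwise contests almost exactly, or else waste swaps. Members of $B$ can always do this cheaply, while members of $A$ can only do so if a covering problem has a good solution. The best score in a team fluctuates less than a single score, by a factor of order $\sqrt{\ln m}$, and this lets the difference show up to $n$ of order $m\ln m$.

\subsection{The Base Profile}

\citet{Pe94} proved the following for some constant $\delta>0$, which we take to be rational and less than $1/5$. Given a family of triples on $N_0$ elements, with each element in a bounded number of triples, it is NP-hard to distinguish the case where some of the triples partition the elements (\textsc{yes}) from the case where disjoint triples cover at most $(1-5\delta)N_0$ elements (\textsc{no}).

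Let $D=500K/\delta$, and let $q$ be a constant power of two with $q^\delta\ge10^4D$. Let $N$ be the largest power of two not exceeding $\min\{m/(1200q),\,n/\sqrt{\ln n}\}$, and put
\[
\omega=\frac nN,\quad M=\lceil N^{\eta/2}\rceil,\quad\lambda=\Bigl\lfloor\frac m{600qN}\Bigr\rfloor\ge2,\quad\rho=\Bigl\lfloor\frac{\lambda D\sqrt N}2\Bigr\rfloor,\quad h=\frac{\delta\rho N}3 .
\]
Then $h\sim(500/6)K\lambda N^{3/2}$, and
\begin{equation}\label{eq:omega}
\sqrt{\ln n}\le\omega=O(N^{1/2-\eta}),\qquad\frac{\ln N}{\omega}=\Theta\Bigl(\min\Bigl\{\sqrt{\ln n},\frac{m\ln m}n\Bigr\}\Bigr).
\end{equation}

Given an instance with $N_0\le\sqrt N$, let $\TT$ be the family of subsets of $[N]$ consisting of $\lfloor N/N_0\rfloor$ disjoint copies of it and all singletons. In the \textsc{yes} case, at most $N/3+\sqrt N$ members of $\TT$ partition $[N]$. In the \textsc{no} case, any $(1+\delta)N/3$ or fewer members miss at least $\delta N$ elements. For otherwise, taking them in order, more than $(1-\delta)N-2(1+\delta)N/3=(1-5\delta)N/3$ of them would each add three new elements, and these would be disjoint triples.

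\paragraph{Alternatives.}
The teams $A$ and $B$ each have $M$ \textbf{contenders}. There is a set $R=[3q]\times[N]$ of \textbf{rivals}, so that $\lambda|R|\le m/200$. There are three groups of $\lceil m/6\rceil$ \textbf{spoilers}. The remaining alternatives are \textbf{blockers}, and are split into two nearly equal groups.

\paragraph{Moves.}
We view a vector $v\in\mathbb R^R$ as $3q$ \textbf{levels} $v_\ell\in\mathbb R^N$, and write $\bar v=\sum_\ell v_\ell$. Let $W_k$ be the Sylvester Hadamard matrix of order $k$, and put
\[
H=W_{q^2}\otimes W_{N/q^2},\qquad G=I_{q^2}\otimes W_{N/q^2},
\]
with columns $H_j$ and $G_j$. The diagonal blocks of $G$ divide each level into $q^2$ \textbf{cells}, so there are $J=3q^3$ cells in all. A \textbf{move} is one of the following vectors in $\{0,\pm1\}^R$, where levels not mentioned are zero.
\begin{itemize}
\item \emph{Coarse:} for each $j$, the vector with $H_j$ on levels $1,\dots,q$, and its negative.
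\item \emph{Transfer:} for each $j$ and $\ell\ge2$, the vector with $G_j$ on level $\ell$ and $-G_j$ on level $1$, and its negative.
\item \emph{Fine:} for each $T\in\TT$ and non-zero $(a_j)\in\{0,\dots,q-1\}^T$, one vector that has $H_j$ on $a_j$ levels for each $j\in T$, using different levels for different $j$.
\item \emph{Spare:} $N$ independent uniformly random vectors in $\{\pm1\}^R$.
\end{itemize}
There are $N^*=\Theta(N)$ moves of the first three kinds, and each $H_j$ or $G_j$ occurs in $O(1)$ of them. For a move $s$ let $S(s)=\{k\in R:s_k=1\}$. As the support of $s$ is a union of cells,
\begin{equation}\label{eq:cells}
2\cdot\one_{S(s)}-s\text{ is constant on each cell.}
\end{equation}

\paragraph{Votes.}
For $S\subseteq R$, an \textbf{$S$-vote} has the form
\[
S\;\succ\;(\lambda-1)|S|\text{ blockers}\;\succ\;A\;\succ\;B\;\succ\;\text{spoilers}\;\succ\;\text{the rest}.
\]
The base profile contains the following votes.
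\begin{enumerate}
\item For each coarse, transfer or fine move $s$ there are $\lfloor n/(400JN^*)\rfloor=\Theta(\omega)$ $S(s)$-votes, and for each spare move there is one. In the votes for fine moves, called \emph{fine votes}, team $A$ is \emph{promoted} past $\rho$ blockers.
\item There are \emph{balancing} $R$-votes, in which team $B$ is promoted past $A$ and $\rho$ blockers. Their number is the number of fine votes minus $\lfloor(1+\delta/2)N/(3-3\alpha)\rfloor$.
\item For each cell $C$ there are $\lfloor n/(20J)\rfloor$ $C$-votes.
\item There are $\lfloor2n/5\rfloor$ $\emptyset$-votes.
\item The remaining votes, at least $0.54n$ of them, are \emph{plain} $R$-votes. In $\lfloor n/5\rfloor$ of these the spoilers are moved to the top.
\end{enumerate}
The promotions are possible as $|S(s)|\ge N/2$ for fine $s$, and the number in item~2 is positive as $\omega\to\infty$. The votes outside item~4 take the blockers that they place above the contenders from the two groups alternately. The three groups of spoilers appear in the orders $123$, $231$ and $312$ in rotation.

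\subsection{Bounds on the Scores}

Take the $\alpha$-perturbation, and say it has $n'$ survivors and $r=n-n'$ random votes. We generate random vote $i$ by giving each alternative $a$ an independent uniform $u_{ia}\in[0,1]$, and ranking smaller values higher. Let $\FF$ be the information consisting of the set of survivors and the $u_{ic}$ for all contenders $c$.

For a contender $c$, put $U_c=\sum_iu_{ic}$, and let $\xi_k$ be the number of random votes that rank the rival $k$ above $c$. Given $\FF$, the indicators making up the vector $\xi\in\mathbb Z^R$ are all independent, and $\xi_k$ has mean $U_c$. In an $S$-vote the number of rivals and blockers above $c$ is $\lambda|S|$, less $\rho$ if the team of $c$ is promoted. Let $\Pi_c$ be the sum of these numbers over the survivors. It depends only on the team, so we also write $\Pi_A$ and $\Pi_B$. Put
\[
\Gamma(c)=\Pi_c+\lambda|R|(U_c-\tau).
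\]

We say that an event holds \textbf{typically} if it fails with probability $O(N^{-1/2})+e^{-\Omega(\omega)}$, over the perturbation and the spare moves. Let $L=2\lceil\ln^2m\rceil$. Typically the following all hold, and we assume them from now on.
\begin{enumerate}
\item[(T1)] A fraction $1-\alpha+o(1)$ survives of the spare votes, and of each of the boundedly many classes of $\Theta(n)$ base votes counted below. Each alternative is above each other alternative in $r/2+o(n)$ random votes.
\item[(T2)] For every contender, $\sum_k\xi_k=|R|U_c+o(N^{3/2})$ and $\sum_iu_{ic}(1-u_{ic})\ge r/7$.
\item[(T3)] $\Pi_B-\Pi_A=\rho N/3+h/2+o(h)$.
\item[(T4)] In no random vote do $\lambda L$ or fewer consecutive places contain $L/2$ rivals.
\end{enumerate}
The first three follow from Hoeffding's inequality and \eqref{eq:omega}. For (T4), a given run of places fails with probability at most $\binom{|R|}{L/2}(\lambda L/m)^{L/2}\le(e/100)^{L/2}$.

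Given a lift of a contender $c$, call a survivor \textbf{kept} if $c$ passes no rival in it. Let $f$ be the number of kept votes in which the team of $c$ is promoted, and put
\begin{equation}\label{eq:z}
z=\tau\one-\xi-\sum_{\text{kept }S\text{-votes}}\one_S .
\end{equation}
By (T2), the number of rivals and blockers above $c$, summed over the survivors that are not kept, is
\begin{equation}\label{eq:id}
\Pi_c-\lambda\sum_{\text{kept}}|S|+\rho f=\Gamma(c)+\rho f+\lambda\sum_kz_k+o(h).
\end{equation}

A \textbf{standard lift} leaves the random votes alone and keeps no balancing vote. In a kept vote it raises $c$ to the top of its run of consecutive contenders. In any other survivor it raises $c$ just far enough to be above all rivals, blockers and contenders.

\begin{lem}\label{lem:standard}
If a standard lift has $z\ge0$, then $\ScD(c)\le\Gamma(c)+\rho f+\lambda\sum_kz_k+o(h)$. The same bound holds for $\ScC(c)$ if votes may be kept fractionally. Moreover, all Dodgson and DC winners are contenders.
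\end{lem}
\begin{proof}
After a standard lift, a blocker is above $c$ in at most $(0.3+o(1))n'$ survivors, a spoiler in at most $(0.2+o(1))n'$, and a contender only in fine votes. By (T1) none of these is above $c$ in more than $\tau$ votes altogether. For the rivals the required condition is exactly $z\ge0$. The cost exceeds \eqref{eq:id} by at most $2Mn=o(h)$.

Passing the rivals in every survivor shows that $\ScD(c)\le(m/200+2M)n'$. On the other hand, each rival and blocker is below all the spoilers in at least $(0.6-o(1))n'$ survivors, and each spoiler is below a group of spoilers in $(2/3-o(1))n'$. So an alternative that is not a contender must gain $0.09n'$ votes against each of $m/6$ others, and has DC score at least $0.015mn'$.
\end{proof}

\begin{lem}\label{lem:lower}
Any lift that meets the Dodgson condition for a contender $c$ costs at least
\[
\Gamma(c)+\rho f+\tfrac12\lambda\|z\|_1-o(h).
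\]
Also $\ScC(c)\ge\Gamma(c)-o(h)$.
\end{lem}
\begin{proof}
Take any lift. Say the rival $k$ remains above $c$ in $a_k$ survivors that are not kept, is passed in $b_k$ random votes, and ends above $c$ in $\tau-y_k$ votes in all. Then $z=y-b+a$. The cost in the survivors is at least \eqref{eq:id} minus $\sum_ka_k$. By (T4), passing $j$ rivals in a random vote costs at least $2\lambda j-\lambda L$. As $n\lambda L=o(h)$, the total cost is at least
\[
\Gamma(c)+\rho f+\sum_k\bigl(\lambda y_k+\lambda b_k+(\lambda-1)a_k\bigr)-o(h).
\]
The Dodgson condition gives $y\ge0$, and the first claim follows. For the second, average over a fractional lift, for which $\E y_k\ge\tau-n/2\ge-1$, and note that $\lambda|R|=o(h)$.
\end{proof}

We next show that the noise can be cancelled if fine moves are available for every element.

\begin{lem}\label{lem:yes}
Let $c$ be a contender determined by $\FF$, and let $\TT_0\subseteq\TT$ be a fixed partition of $[N]$. Typically there is a standard lift of $c$ that keeps at most $|\TT_0|$ fine votes and has $z\ge0$ and $\sum_kz_k\le8KN^{3/2}$. Typically there is also a fractional one that keeps no fine votes and has $z\ge0$ and $\sum_kz_k=o(N^{3/2})$.
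\end{lem}
\begin{proof}
Put $x=2(\xi-U_c\one)$. We plan a sum of moves that nearly cancels $x$, repair the part of the plan for which too few votes survive, and then adjust each cell by a constant.

\emph{The plan.} By Lemma~\ref{lem:round} we can round each entry of $-H^{-1}\bar x$ up or down to get $w\in\mathbb Z^N$ with $\|\bar x+Hw\|_\infty\le K\sqrt N$. Write $w_j=qb_j+a_j$ with $0\le a_j<q$. For each $j$ add to $x$ the coarse move of the appropriate sign, $|b_j|$ times. For each $T\in\TT_0$ add the fine move for $(a_j)_{j\in T}$, unless this pattern is zero. The result $x'$ has $\|\overline{x'}\|_\infty\le K\sqrt N$.

For each $\ell\ge2$, round $-G^{-1}x'_\ell$ in the same way, one cell at a time, and add the corresponding transfer moves. The result $x''$ has $\|x''_\ell\|_\infty\le K\sqrt N/q$ for $\ell\ge2$. Transfer moves preserve the sum of the levels, so $\|x''_1\|_\infty\le4K\sqrt N$, and
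\begin{equation}\label{eq:plan}
\sum_\ell\|x''_\ell\|_\infty\le7K\sqrt N .
\end{equation}

\emph{The shortfall.} For each move $s$, keep as many of its surviving votes as the plan asks for, or all of them if there are too few. Let $\phi_s$ be the shortfall, and put $y=\sum_s\phi_ss$.

The matrix $G^{-1}H=W_{q^2}\otimes I$ and its inverse have $O(1)$ non-zero entries per row, all bounded. So the plan uses $s$ at most $O(1+Y_s)$ times, where $Y_s$ is the largest modulus in a fixed set of $O(1)$ entries of the vectors $G^{-1}x_\ell$. Given $\FF$, such an entry is $2q^2/N$ times a signed sum of at most $nN/q^2$ independent centred indicators. By Hoeffding's inequality its modulus exceeds $v$ with probability at most $2\exp(-v^2/(2q^2\omega))$. The number of surviving votes for $s$ is determined by $\FF$, and is $\Omega(\omega)$ except with probability $e^{-\Omega(\omega)}$. It follows that $\E\phi_s^2\le e^{-\Omega(\omega)}$.

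Both $H$ and $G$ have operator norm at most $\sqrt N$, and each column occurs in $O(1)$ moves. Thus $\|y\|_2^2=O(N\sum_s\phi_s^2)$. By Markov's inequality, typically $\|y\|_2\le\theta N$, where $\theta=e^{-\Omega(\omega)}$. By \eqref{eq:omega}, $\theta=o(1/\ln N)$.

\emph{The repair.} The vector $y$ and the set of survivors are independent of the spare moves. Say $N_1=\Theta(N)$ spare votes survive. Keep each of them independently with probability $\min\{1,2\langle s,y\rangle^+/N_1\}$, where $s$ is its move. For a uniform sign vector $s$, symmetry gives
\[
\E\bigl[2\langle s,y\rangle^+s\bigr]=\E\bigl[\langle s,y\rangle s\bigr]=y .
\]
Also $\Pr(\langle s,y\rangle>vN_1)\le\exp(-\Omega(v^2/\theta^2))$. So each spare vote is kept with overall probability $O(\theta)$, and truncating the probabilities at $1$ changes each entry of the expected sum of kept spare moves by $o(1)$. By Bernstein's inequality, typically this sum differs from $y$ by $O(\sqrt{\theta N\ln N}+\ln N)=o(\sqrt N)$ in every entry. Hence $x$ plus the sum of all kept moves is within $o(\sqrt N)$ of $x''$ in every entry.

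\emph{The cells.} Let $v=\xi+\sum\one_S$, summed over the votes kept so far. By \eqref{eq:cells}, on a cell of level $\ell$ the entries of $v$ differ from one another by at most $\|x''_\ell\|_\infty+o(\sqrt N)$. For each cell $C$ put $t_C=\tau-\max_{k\in C}v_k$, and let $t_0=\min_Ct_C$. By (T1), $|t_C-n'/2|\le n'/(100J)$. So enough votes survive for us to keep $t_0$ plain votes, and $t_C-t_0$ of the $C$-votes in item~3 for each $C$. We keep no other vote with $S\ne\emptyset$. Now $z$ has minimum $0$ on every cell, and \eqref{eq:plan} gives $\sum_kz_k\le8KN^{3/2}$.

For the fractional lift we omit all rounding from the plan, taking $b=-H^{-1}\bar x/q$ and $a=0$. Then $x''=0$, and the rest of the proof is the same.
\end{proof}

Conversely, a counting argument shows that the noise cannot be cancelled if many elements have no fine move.

\begin{lem}\label{lem:no}
In the \textsc{no} case, typically every $c\in A$ has $\ScD(c)\ge\Gamma(c)+\rho N/3+h-o(h)$.
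\end{lem}
\begin{proof}
We have $\rho N/3+h=\rho(1+\delta)N/3\le\lambda DN^{3/2}/2$. So by Lemma~\ref{lem:lower} it is enough to rule out lifts with $f\le(1+\delta)N/3$ and $\|z\|_1\le DN^{3/2}$. The fine votes kept by such a lift miss a set $I$ of at least $\delta N$ elements. Summing the levels of \eqref{eq:z} and using \eqref{eq:cells}, we get
\begin{equation}\label{eq:lattice}
2\bar\xi=\chi-\sum_{\text{kept spare }s}\bar s-Hw-2\bar z .
\end{equation}
Here $w\in\mathbb Z^N$ has $w_j\in q\mathbb Z$ for all $j\in I$. The vector $\chi$ is constant on each of the $q^2$ blocks of $[N]$, with integer entries of size $O(n)$.

Fix $c$, and condition on $\FF$ and the spare moves. The entries of $\bar\xi$ are independent sums of independent indicators, each with variance $\varsigma^2=3q\sum_iu_{ic}(1-u_{ic})$. We may assume this is $\Omega(n)$, so that $\varsigma/\sqrt N\to\infty$. The characteristic function of an entry has modulus at most $\exp(-2\varsigma^2v^2/\pi^2)$ for $v\in[-\pi,\pi]$. Hence an entry takes any given value with probability at most $1/\varsigma$, and $\bar\xi$ does so with probability at most $\varsigma^{-N}$. By Chebyshev's inequality, $\|\bar\xi-\E\bar\xi\|_1\le2\varsigma N$ except with probability $1/N$.

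We count the values of $\bar\xi$ in this ball that have the form \eqref{eq:lattice}. There are at most $4^Nn^{O(1)}$ choices for $I$, $\chi$ and the set of kept spare votes. Fix one. Recall that an $\ell_1$ ball of radius $vN$ in $\mathbb R^N$ has volume at most $(2ev)^N$. Placing a unit cube around each possible value of $2\bar z$ shows that there are at most $(6eD\sqrt N)^N$ of them.

The vector $Hw$ lies in a fixed $\ell_1$ ball of radius $5\varsigma N$. Around each possible $w$ place a box with side $q$ in the directions of $I$, and side $1$ in the others. The images of these boxes under $H$ have disjoint interiors, volume at least $N^{N/2}q^{\delta N}$, and $\ell_1$ radius at most $qN^{3/2}\le\varsigma N$. So there are at most $(12e\varsigma)^NN^{-N/2}q^{-\delta N}$ choices of $w$.

The total probability of these values of $\bar\xi$ is therefore at most
\[
n^{O(1)}\bigl(288e^2Dq^{-\delta}\bigr)^N\le n^{O(1)}4^{-N}.
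\]
Summing over $c\in A$, the lemma fails with probability $O(M/N)$ beyond that of (T1)--(T4).
\end{proof}

\subsection{The Threshold}

Let $U_A=\min_{c\in A}U_c$ and $U_B=\min_{c\in B}U_c$.

\begin{lem}\label{lem:min}
Let $g>0$ and $\psi=\frac g2\sqrt{(\ln M)/n}$. If $M\ge16$ then
\[
\Pr(U_A<U_B+g)\ge\frac{1+\tanh(\psi/2)}2-e^{-\sqrt M}.
\]
\end{lem}
\begin{proof}
Condition on $r$. The case $r=0$ is trivial. Otherwise the $U_c$ are independent, and each is a sum of $r$ uniform variables. Their distribution function $\Phi$ is log-concave, since log-concavity is preserved by convolution \citep{Pr73}. Choose $u$ with $\Phi(u)=M^{-1/2}$. Hoeffding's inequality gives $r/2-u\le\frac12\sqrt{r\ln M}$, and $\Phi(r/2)=1/2$. So by concavity the slope of $\ln\Phi$ to the left of $u$ is at least $\frac12\sqrt{(\ln M)/n}$. Hence, if $U_A\le u$ and $U_B\le U_A-g$, then $\Phi(U_B)\le a\Phi(U_A)$, where $a=e^{-\psi}$.

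Now $\Pr(U_A>u)\le e^{-\sqrt M}$. The variables $X=\Phi(U_A)$ and $Y=\Phi(U_B)$ are independent minima of $M$ uniform variables. As $1-aX\ge(1-X)^a$,
\[
\Pr(Y>aX)=\E(1-aX)^M\ge\E(1-X)^{aM}=\frac1{1+a}=\frac{1+\tanh(\psi/2)}2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:hard}
Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$, and let $n=n(m)$ be polynomial time computable with $m^\eta\le n\le m^{3/2-\eta}$. There is a function
\[
\varepsilon(m)=\Omega\Bigl(\min\Bigl\{1,\sqrt{(m\ln m)/n}\Bigr\}\Bigr),
\]
which tends to $1$ if $n=o(m\ln m)$, with the following properties.
\begin{enumerate}
\item[(a)] For all large $m$ there is a base profile whose $\alpha$-perturbation $\PP$ satisfies the following with probability at least $\varepsilon(m)$: for all large $k$, the profiles $\PP$ and $\PP^k$ have no Dodgson winner in common.
\item[(b)] Unless $\collapse$, there is no randomised polynomial time algorithm that, for all large $m$ and every base profile, finds a Dodgson winner of the $\alpha$-perturbation with probability at least $1-\varepsilon(m)/2$.
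\end{enumerate}
\end{thm}
\begin{proof}
Put $\Lambda=\lambda|R|$ and $\Gamma_0=\Pi_B-\Lambda\tau$, and note that $8K\lambda N^{3/2}\le h/10$. Apply Lemma~\ref{lem:yes} to the contenders that attain $U_A$ and $U_B$. For team $B$ we use the partition into singletons, and $f=0$ since $B$ is not promoted in fine votes. With (T3) and Lemmas~\ref{lem:standard}, \ref{lem:lower} and~\ref{lem:no}, we find that typically, up to terms $o(h)$,
\begin{align*}
\Gamma_0+\Lambda U_B\le\min_B\ScC\le\min_B\ScD&\le\Gamma_0+\Lambda U_B+h/10,\\
\min_A\ScC&\le\Gamma_0+\Lambda U_A-h/2,\\
\min_A\ScD&\le\Gamma_0+\Lambda U_A-2h/5&&\text{in the \textsc{yes} case},\\
\min_A\ScD&\ge\Gamma_0+\Lambda U_A+h/2&&\text{in the \textsc{no} case}.
\end{align*}
Let $g=h/(3\Lambda)=\Theta(\sqrt N)$. If $U_A<U_B+g$ then all DC winners lie in $A$, and in the \textsc{yes} case so do all Dodgson winners. If $U_B<U_A+g$ then in the \textsc{no} case all Dodgson winners lie in $B$. By Lemma~\ref{lem:min} and symmetry, each of these three conclusions holds with probability at least $(1+\varepsilon)/2+1/m$, for some
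\[
\varepsilon=\tanh(\psi/2)-O(N^{-1/2})-e^{-\Omega(\omega)},\qquad\psi=\Theta\bigl(\sqrt{(\ln N)/\omega}\bigr).
\]
By \eqref{eq:omega} the error terms are $o(\min\{1,\psi\})$, and $\varepsilon$ has the stated size and limit.

For (a), take a \textsc{no} instance, such as one with no triples. With probability at least $\varepsilon$, the DC winners lie in $A$ and the Dodgson winners lie in $B$. By Corollary~\ref{cor:sandwich}, for large $k$ every Dodgson winner of $\PP^k$ is a DC winner of $\PP$. Some fixed choice of the spare moves does at least as well as the average.

For (b), say such an algorithm exists. Given an instance of Petrank's problem, take $m=N_0^{\lceil4/\eta\rceil}$, so that $N\ge N_0^2$ for large $N_0$. We can sample the perturbed profile in polynomial time, with negligible error. The algorithm outputs a member of $A$ with probability at least $1/2+1/m$ in the \textsc{yes} case, and at most $1/2-1/m$ in the \textsc{no} case. A majority vote over $O(m^2)$ samples distinguishes the cases.
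\end{proof}

Combining this with Theorem~\ref{thm:easy}, for $r=\alpha n$, we get the following corollary.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:hard}, the largest probability of absurdity over all base profiles is $\Theta(\min\{1,\sqrt{(m\ln m)/n}\})$. So is the largest probability that the DC and Dodgson winners differ. Unless $\collapse$, no polynomial time algorithm for finding a Dodgson winner has a worst case error probability of smaller order.
\end{cor}

\section{Exact Scores under Noise}

A large electorate separates the winner from the other alternatives, but it need not remove the rounding error from the scores. Fix a rational $\eta\in(0,1)$, and let $n=n(m)$ be polynomial time computable with $m^{2+\eta}\le n\le m^{O(1)}$. The first lemma is the greedy argument of \citet{HH09}, \citet{MPS08} and \citet{XZ22}, with attention to the constant.

\begin{lem}\label{lem:greedy}
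If $1-\alpha\le(2-\eta)/m$, then for every base profile the $\alpha$-perturbation has $\ScD(d)=\ScQ(d)$ for all $d$, with probability at least $1-2m^2e^{-\Omega(n/m^2)}$.
\end{lem}
\begin{proof}
For $k\ne d$, the mean of $n_{kd}-\tau$ is at most $(1-\eta/2)n/m+1$. The mean number of votes with $k$ immediately above $d$ is at least $(1-2/m)n/m$. By Hoeffding's inequality, with the stated probability the second number exceeds the first for all pairs. Then $d$ can gain each vote that it needs with a single swap.
\end{proof}

Now let each vote survive with probability $\epsilon=(2+\eta)/m$. We reduce from the NP-complete problem Exact Cover by 3-Sets. Take an instance on the elements $[N]$, where $N$ is a large multiple of $3$, and put $Q=N^5$ and $m=N^{\lceil100/\eta\rceil}$. The alternatives are $d$, a set $R$ of rivals divided into blocks $R_1,\dots,R_N$ of size $Q+1$, and blockers in three nearly equal groups.

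An \textbf{$(S,b)$-vote} ranks $S\subseteq R$ first, then $b$ blockers, then $d$, and then the rest. The groups of blockers are used in rotation. Put $\zeta=1/2+1/(2+\eta)<1$ and $t=\lfloor(1-\zeta)n/(2|R|)\rfloor$. The base profile contains the following votes.
\begin{enumerate}
\item For each $j$ and $k\in R_j$, there are $t$ votes of the form $(R_j\setminus\{k\},Q/N)$.
\item For each triple $T$ and each $(a_j)\in\{0,\dots,Q-1\}^T$, there are $mN$ votes of the form $(S,N+\lceil|S|/N\rceil)$, where $S$ consists of the first $a_j$ members of $R_j$ for each $j\in T$. There are at most $mN^{19}=o(n)$ such votes.
\item There are $\lfloor\zeta n-tQ/2\rfloor$ votes of the form $(R,|R|)$.
\item The remaining votes rank $d$ first.
\end{enumerate}
The \textbf{default lift} leaves the survivors alone, and in each random vote raises $d$ past the run of rivals immediately above it. Say it costs $c_0$ and leaves the rival $k$ above $d$ in $\tau+y_k$ votes. Put $\Gamma=c_0+(1+1/N)\sum_ky_k$.

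\begin{lem}\label{lem:x3c}
With probability $1-o(1)$, we have $\ScD(d)\le\Gamma+N(N+1)/3$ if and only if there is an exact cover.
\end{lem}
\begin{proof}
In a random vote, $k$ is above $d$ with no blocker between them with probability $1/(m-|R|+1)$. So
\[
\E y_k=\epsilon\Bigl(\zeta n+\frac{tQ}2\Bigr)+(1-\epsilon)n\Bigl(\frac12-\frac1{m-|R|+1}\Bigr)-\frac n2+O(N^{19}).
\]
As $\epsilon(\zeta-1/2)=1/m$, this is $\epsilon tQ/2+O(n|R|/m^2+N^{19})$. Both this error term and $\sqrt n\ln m$ are $o(\epsilon t)$. Hence the following hold with probability $1-o(1)$.
\begin{itemize}
\item For all $k$ we have $y_k=\epsilon tQ/2+o(\epsilon t)$.
\item Each form in item~1 has $(1+o(1))\epsilon t$ survivors, and each form in item~2 has at least one.
\item Each blocker is above $d$ in at most $\tau$ votes, as the mean is at most $n/2-\epsilon n/6+1$.
\item No random vote has more than $N/2$ consecutive rivals, as this has probability at most $nm(|R|/m)^{N/2}$.
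\end{itemize}
Put $Y_j=\sum_{k\in R_j}y_k$. A random vote contributes $0$ or $1$ to $Y_j$ with probability at least $1/(2Q)$ each. So the non-trivial Fourier coefficients of its contribution modulo $Q$ have modulus $1-\Omega(Q^{-3})$. Given the survivors, and at least $n/2$ random votes, $Y_j$ therefore takes each residue with probability at most $2/Q$. So we may also assume, with probability $1-o(1)$, that every $Y_j$ is at distance at least $N^3$ from $Q\mathbb Z$.

For any lift, define the \emph{excess} of a vote to be the extra cost in that vote compared with the default lift, minus $1+1/N$ times the net number of extra rivals passed. If $k$ ends above $d$ in $\tau-z_k$ votes, then
\begin{equation}\label{eq:excess}
\text{cost}=\Gamma+\text{total excess}+(1+1/N)\sum_kz_k .
\end{equation}
Raising $d$ to the top of an $(S,b)$-vote has excess $b-|S|/N$. This is $0$ in item~1, and lies in $[N,N+1)$ in item~2.

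Say there is an exact cover. Starting from the default lift, for each of its triples raise $d$ to the top of one survivor from item~2 with $a_j\equiv Y_j\pmod Q$. The remaining needs $y'_k$ have block sums $Y'_j$ divisible by $Q$. For each $k\in R_j$, raise $d$ to the top of $Y'_j/Q-y'_k=\epsilon t/2+o(\epsilon t)$ survivors of the form $(R_j\setminus\{k\},Q/N)$. These pass each $k$ exactly $y'_k$ times. So $z=0$, and the cost is at most $\Gamma+N(N+1)/3$.

Say there is no exact cover, and take any lift with $z\ge0$. Call a survivor from item~1 or~2 \emph{used} if $d$ passes a rival in it, and let $f$ be the number of used votes from item~2. A used vote that leaves $a$ rivals above $d$ has excess $b-|S|/N+a/N$. In every other vote, the excess is at least $1/N$ times the number $a$ of rivals that end on a different side of $d$ than under the default lift. This is clear for survivors, and for random votes in which $d$ stops short. If $d$ goes further in a random vote and passes $b\ge1$ blockers, then $a\le bN/2$, and the excess is $b-a/N\ge a/N$. By \eqref{eq:excess} and the triangle inequality,
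\[
\text{cost}\ge\Gamma+Nf+\frac1N\Bigl\|y-\sum_{\text{used}}\one_S\Bigr\|_1 .
\]
If $f>N/3$ then the cost is at least $\Gamma+N^2/3+N$. Otherwise the used triples miss some element $j$. Each used set then meets $R_j$ in $0$ or $Q$ rivals, so the norm is at least $N^3$ and the cost is at least $\Gamma+N^2$.
\end{proof}

\begin{thm}\label{thm:score}
Fix a rational $\eta\in(0,1)$, let $n=n(m)$ be polynomial time computable with $m^{2+\eta}\le n\le m^{O(1)}$, and let $\alpha=\alpha(m)\in[0,1]$.
\begin{enumerate}
\item[(a)] If $1-\alpha\le(2-\eta)/m$ then, for every base profile, the Dodgson Quick, DR, D\& and Dodgson scores of the $\alpha$-perturbation all agree with probability $1-o(1)$.
\item[(b)] If $1-\alpha\ge(2+\eta)/m$ then, unless $\collapse$, there is no randomised polynomial time algorithm that, for all large $m$, every base profile and every given alternative, computes its Dodgson score in the $\alpha$-perturbation with probability at least $2/3$.
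\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Lemma~\ref{lem:greedy}. For (b), by Note~\ref{note:mix} such an algorithm also works when $1-\alpha=(2+\eta)/m$. We sample the profile above, and so know which votes are random and can compute $\Gamma$. By Lemma~\ref{lem:x3c}, comparing the output of the algorithm with $\Gamma+N(N+1)/3$ decides Exact Cover by 3-Sets with probability $2/3-o(1)$.
\end{proof}

\section{Conclusion}

When a fixed fraction of the votes is random and the rest are chosen by an adversary, the two theses of \citet{MD08} take a precise form. For electorates of at least polynomial size, the absurdity of Dodgson's rule vanishes when $n$ passes $m\ln m$, and, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this is also where the difficulty of finding its winner vanishes. Above the threshold the DC rule finds the winner. Below it, no polynomial time rule does so reliably. Exact scores behave differently: even in large polynomial electorates, an adversary who controls slightly more than a fraction $2/m$ of the votes can keep them hard.

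These results are asymptotic, and the constants in the proofs are too large to give useful estimates for small elections. The lower bounds concern the worst base profile, and say nothing against the Impartial Culture itself. Definition~\ref{def:noise} needs votes that can move an alternative a long way, and does not cover noise made up of a few local swaps. We have not determined how the threshold for winners moves when $\alpha$ tends to $1$ with $m$, or the true rate of convergence once $n$ reaches $m^{3/2}$.

\end{document}
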